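# How Accurately Can a Lévy Measure Represent the Beta Process Posterior?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Carin (2012) extend their Lévy measure decomposition of the beta process to its posterior, writing the weight of each observed feature as a Poisson superposition of jumps. We determine how accurate any representation of this kind, with nonnegative jumps and drift, can be. This is the total variation distance $D(a,n)$ from $\mathrm{Beta}(a,n-a)$ to the infinitely divisible laws on $[0,\infty)$, where the integer $a$ counts occurrences of the feature and $n\to\infty$. If $a/n\to p\in(0,1)$, then outside a discrete set of frequencies $p$ the distance has exact order $n^{-(d(p)-1)/2}$. The explicit integer $d(p)$ is $2$ for $p>1/3$ and tends to infinity as $p\to0$. For $a/n$ bounded away from one, $\log(1/D)$ has order $\sqrt{n/a}\,\log(2+a^3/n)$. For $a/n\to0$ we find the leading constant on both sides of a transition at $a\asymp n^{1/3}$. These results give the almost sure optimal rate for the whole posterior of a homogeneous beta process.

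## 1. Introduction

The beta process (Hjort, 1990) is a standard prior for models with an unbounded number of latent features (Thibaux & Jordan, 2007). Its weights and locations form a Poisson process. Any way of splitting the Lévy measure into simple pieces therefore gives a construction of the prior from independent rounds.

Wang and Carin (2012) obtain such a splitting from a geometric series. They also apply it to the posterior, so that the weight of an observed feature is assembled from a Poisson number of jumps in each round. They verify that this sum has the correct posterior mean. Its law cannot be exactly correct, because the sum is infinitely divisible and a nondegenerate bounded variable never is.

Later work has analyzed representations of the prior in detail (Campbell et al., 2019; Lee et al., 2019). There the error comes from truncation, and it vanishes as rounds are added. At an observed feature, an error remains with infinitely many rounds. One can avoid it by drawing that weight separately from its beta law. Our question is how much of it can be removed within the Lévy measure framework.

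In this paper we optimize over all Lévy measures with positive jumps, allowing them to depend on the data. Every lower bound is matched by a construction. The main contributions are:

- For a feature with limiting frequency $p$, outside a discrete exceptional set, we find the optimal error up to constants. It is of order $n^{-1/2}$ for $p>1/3$ and $n^{-1}$ for $0.1726\ldots<p<1/3$, and infinitely many further exponents occur as $p\to0$. The error of the original representation does not tend to zero for these features.

- For features of vanishing frequency we find the order of the logarithm of the optimal error. We also find its leading constant when $a^3/n$ tends to zero or to infinity.

- For the whole posterior, with constant concentration and data drawn from the model, the optimal error is almost surely of the order of a random power of the sample size.

The proofs are given in full in the Supplementary Material, which follows the references.

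## 2. Background

### 2.1. Lévy representations

By a *Lévy representation* we mean a deterministic positive measure on $\Omega$ plus $\sum\pi\,\delta_\omega$, where the sum runs over a Poisson process on $(0,\infty)\times\Omega$. The mean measure may have atoms in $\omega$. Every superposition of independent Poisson rounds with positive jumps has this form.

The mass $Y$ that such a measure gives to a point is nonnegative and infinitely divisible:

$$\log \mathbb E e^{itY}=\int_{[0,\infty)}\frac{e^{ity}-1}{y}\,K(dy).\tag{1}$$

Here $K\ge0$ is the *canonical measure*. It equals $y$ times the Lévy measure on $(0,\infty)$, and $K(\{0\})$ is the drift. For bounded measurable $H$ of bounded support, Steutel's identity states that

$$\mathbb E[YH(Y)]=\int \mathbb E H(y+Y)\,K(dy)\tag{2}$$

(Steutel & van Harn, 2004, Chapter III).

### 2.2. Beta process posterior

Let $B=\sum_i\pi_i\delta_{\omega_i}\sim\mathrm{BP}(c,\mu)$. We take $c>0$ constant and $\mu$ finite, nonzero and nonatomic on a standard Borel space. Suppose that feature $i$ occurs $a_i$ times in $M$ Bernoulli process draws from $B$, and put $n=c+M$.

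In the posterior, the features with $a_i\ge1$ have independent $\mathrm{Beta}(a_i,n-a_i)$ weights. The others form an independent Poisson process with mean measure $c\pi^{-1}(1-\pi)^{n-1}d\pi\,\mu(d\omega)$ (Hjort, 1990; Thibaux & Jordan, 2007).

Throughout, $a\ge1$ is an integer, $n>a$ is real, $X\sim\mathrm{Beta}(a,n-a)$ and $Z=nX$. The optimal error for one feature is

$$D(a,n)=\inf_Y\ \sup_{\mathcal A}\,\bigl|\Pr(Z\in\mathcal A)-\Pr(Y\in\mathcal A)\bigr|,$$

where $Y$ ranges over the laws (1). Scaling by $n$ does not change this distance. We write $\asymp$ for equality up to positive constant factors, and $\zeta=3.8317\ldots$ for the first positive zero of the Bessel function $J_1$.

Summing the rounds in equation (19) of (Wang & Carin, 2012) gives the Lévy density $a\pi^{-1}(1-\pi)^{n-1}$. Its $j$th cumulant is $a(j-1)!/[n(n+1)\cdots(n+j-1)]$, so its variance exceeds that of $X$ by the factor $(1-a/n)^{-1}$. If $a/n\to p\in(0,1)$, the two laws are asymptotically normal with different variances. Their total variation distance is therefore bounded away from zero.

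## 3. Common features

### 3.1. Cumulants and the optimal rate

The cumulants of (1) are the moments of the positive measure $K$. We therefore ask how many posterior cumulants are compatible with positivity.

Let $p=a/n$, and let $a\,m_j$ be the $(j+1)$st cumulant of $Z$. The density $f$ of $Z$ satisfies

$$\bigl(y(1-y/n)f(y)\bigr)'=(a-y)f(y).\tag{3}$$

Put $v(z)=a^{-1}\frac{d}{dz}\log\mathbb Ee^{zZ}=\sum_{j\ge0} m_jz^j/j!$. Integrating (3) against $e^{zy}$ gives

$$v=1+zv-pzv^2-zv'/n.\tag{4}$$

Let $\bar m_j(p)$ be the coefficients obtained when the last term is deleted. They are polynomials in $p$, beginning with

$$1,\qquad 1-p,\qquad 2(1-p)(1-2p),\qquad 6(1-p)(1-5p+5p^2).$$

Form the Hankel determinants

$$\Delta_{2r}=\det(\bar m_{i+j})_{i,j=0}^r,\qquad \Delta_{2r+1}=\det(\bar m_{i+j+1})_{i,j=0}^r .$$

Let $d(p)$ be the least $d$ with $\Delta_d(p)\le0$. Call $p$ *regular* if $\Delta_{d(p)}(p)<0$.

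**Theorem 1** *The integer $d(p)$ is finite for every $p\in(0,1)$, and each interval $[p_0,1)$ with $p_0>0$ contains only finitely many nonregular points. If $n\to\infty$ and $a/n$ tends to a regular $p$, then*

$$D(a,n)\asymp n^{-(d(p)-1)/2},$$

*with constants depending on $p$. Moreover, $d(p)\sim\zeta/(4\sqrt p)$ as $p\to0$.*

The determinants $\Delta_0$ and $\Delta_1$ are positive, while

$$\Delta_2=(1-p)(1-3p),\qquad \Delta_3=2(1-p)^2(1-7p+7p^2).$$

Hence the optimal rate is $n^{-1/2}$ for $p>1/3$, and $n^{-1}$ for $(7-\sqrt{21})/14<p<1/3$.

### 3.2. Simulating an optimal representation

The rate in Theorem 1 is attained by a gamma variable, a drift and finitely many scaled Poisson variables.

**Simulation procedure**: For $d=d(p)$, a small fixed $\eta>0$ and large $n$:

1. Find a finitely supported measure $\sigma\ge0$ on $[0,4d/\eta^2]$ with $\int y^j\,d\sigma=m_j-\eta\, j!/2$ for $0\le j<d$.
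2. Independently draw $\Gamma\sim\mathrm{Gamma}(\eta a/2,1)$ and, for each atom $y>0$ of $\sigma$, $N_y\sim\mathrm{Poisson}(a\sigma(\{y\})/y)$.
3. Return the weight $\bigl(\Gamma+a\sigma(\{0\})+\sum_y yN_y\bigr)/n$.

Proposition 2 in the Supplementary Material shows that $\sigma$ exists and bounds the error.

### 3.3. Related work

The closest earlier bound we know compares beta and gamma densities (Dümbgen et al., 2021). It implies $D(a,n)\le1-\sqrt{1-a/n}$. We know of no earlier quantitative lower bound on $D(a,n)$.

Distance to the infinitely divisible class is the subject of Kolmogorov's problem for sums of independent variables (Arak & Zaitsev, 1988). Positivity of the Hankel determinants, and positivity of the solution $K$ of (2), are classical tests of infinite divisibility; see (Steutel & van Harn, 2004). Hankel determinants of free cumulants are applied to beta laws in (Hasebe, 2014; Yu, 2026), to rule out free infinite divisibility. Our contribution is to turn the two classical tests into matching bounds on a distance, including when the order of the test grows with $n$.

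## 4. Rare features

### 4.1. A signed Lévy measure

When $a$ is small, it is better to solve Steutel's identity for $Z$ directly. The equation $yf=f*k$ has a unique continuous solution on $[0,n)$. We may regard $k(y)/y$ as a signed Lévy density, in the spirit of quasi-infinite divisibility (Lindner et al., 2018).

Put $\lambda=\sqrt{n/a}$. For large $\lambda$ and $y=O(\lambda)$, we show that $e^yk(y)/a$ is close to $G_{1/a}(y/\lambda)$, where

$$G_\alpha'(u)=-\alpha uG_\alpha(u)-\int_0^uG_\alpha(w)G_\alpha(u-w)\,dw,\qquad G_\alpha(0)=1.\tag{5}$$

The Catalan recursion gives

$$G_0(u)=\sum_{i\ge0}(-1)^i\,\mathrm{Cat}_i\,\frac{u^{2i}}{(2i)!}=\frac{J_1(2u)}{u}.\tag{6}$$

Let $u_a$ be the first positive zero of $G_{1/a}$. We prove that it exists and tends to $\zeta/2$ as $a\to\infty$. Numerically, $u_1\approx1.62$.

The signed density first turns negative near $y=u_a\lambda$. This point lies beyond the mean $a$ of $Z$ when $a^3\ll n$, and below it when $a^3\gg n$. The two cases have different rates.

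**Theorem 2** *Let $n\to\infty$, with $a\ge1$ an integer that may depend on $n$.*

*(i) If $a^3/n\to0$, then*
$$\log\frac1{D(a,n)}\sim u_a\sqrt{\frac na}.$$

*(ii) If $a^3/n\to\infty$ and $a/n\to0$, then*
$$\log\frac1{D(a,n)}\sim\frac{\zeta}{16}\sqrt{\frac na}\,\log\frac{a^3}{n}.$$

*(iii) For fixed $\delta\in(0,1)$ and all large $n$, uniformly in $1\le a\le(1-\delta)n$,*
$$\log\frac1{D(a,n)}\asymp\sqrt{\frac na}\,\log\Bigl(2+\frac{a^3}{n}\Bigr).$$

The exponent in (i) is approached by cutting off $k(y)/y$ just before it changes sign. The exponent in (ii) is approached by the procedure of Section 3.2, with $d$ slightly below $\zeta\lambda/4$. For a feature seen once, the optimal error is $\exp\{-(u_1+o(1))\sqrt n\}$, whereas the bound in Section 3.3 is of order $1/n$.

### 4.2. The whole posterior

Let $\mathcal D_M$ be the infimum of the total variation distance between the posterior after $M$ observations and a Lévy representation. The representation may depend on those observations. Theorem 2 makes the rare features negligible, and Theorem 1 handles the rest.

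**Theorem 3** *In the model of Section 2.2, let $d_*=\min_i d(\pi_i)$, where the $\pi_i$ are the weights that generate the data. Almost surely, as $M\to\infty$,*

$$\mathcal D_M\asymp M^{-(d_*-1)/2},$$

*with constants depending on the realization.*

The rate is $M^{-1/2}$ whenever some weight exceeds $1/3$. For $c=1$ this event has probability $1-3^{-\mu(\Omega)}$. Arbitrarily large exponents also occur, since all weights lie below any given positive level with positive probability.

## 5. Conclusions

Changing the Lévy measure makes the posterior representation consistent in total variation. The best attainable rate is nevertheless only polynomial, and positivity of the Lévy measure determines its exponent. For rare features the attainable error is smaller than every power of the sample size.

We have not determined the exact exponent at nonregular frequencies, or the leading constant when $a\asymp n^{1/3}$. In both cases Theorem 2(iii) gives only the order of $\log(1/D)$. Representations with negative jumps are outside our analysis.

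---

# Supplementary Material

Here $C$ and $c$ denote positive constants that may change from line to line. They may depend on fixed parameters such as $\eta$, but not on $a$, $n$ or $d$.

The product of $X$ and an independent $\mathrm{Gamma}(n,1)$ variable is $\mathrm{Gamma}(a,1)$. Jensen's inequality and symmetry therefore give, for real $z<1$,

$$\mathbb Ee^{znX}\le(1-z)^{-a},\qquad \mathbb Ee^{zn(1-X)}\le(1-z)^{-(n-a)}.\tag{7}$$

## A. Nonnegative polynomials

Define linear functionals on polynomials by

$$\Lambda(y^j)=m_j,\qquad I(W)=\int_0^\infty W(y)e^{-y}\,dy.$$

Let $\mathcal W_d$ be the compact set of polynomials of degree at most $d$ that are nonnegative on $[0,\infty)$ and have $I(W)=1$. Put

$$s_d=\min_{\mathcal W_d}\Lambda,\qquad S_d=\max_{\mathcal W_d}\Lambda.$$

Write $\bar s_d(p)$ for the minimum when $\bar m_j(p)$ replaces $m_j$.

We use three classical facts (Szegő, 1975; Karlin & Studden, 1966).

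**(F1)** A polynomial of degree at most $d$ that is nonnegative on $[0,\infty)$ is a sum of terms $P^2$ and $yP^2$, each of degree at most $d$. One that is nonnegative on $[0,R]$ equals $W_0+(R-y)W_1$, where $W_0,W_1\ge0$ on $[0,\infty)$ have degrees at most $d$ and $d-1$.

**(F2)** Suppose a linear functional on polynomials of degree at most $d$ is nonnegative on those that are nonnegative on $[0,R]$. Then it is integration against a finitely supported positive measure on $[0,R]$.

**(F3)** The Laguerre polynomials $L_j(y)=\sum_l\binom jl(-y)^l/l!$ are orthonormal for $I$. They satisfy

$$yL_j=-(j+1)L_{j+1}+(2j+1)L_j-jL_{j-1},\qquad \sum_jL_j(y)s^j=\frac{e^{-ys/(1-s)}}{1-s}.$$

**Lemma 1** *We have $|m_j|\le8^jj!$. If $d\ge1$ and $W=\sum w_jy^j\in\mathcal W_d$, then*

$$I(y^lW)\le2^l(d+2)(d+3)\cdots(d+l+1),\qquad \sum_j|w_j|\,j!\le C^d.\tag{8}$$

*Proof.* By (4), the numbers $v_j=m_j/j!$ satisfy $v_0=1$ and

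$$(1+j/n)v_j=v_{j-1}-p\sum_{i<j}v_iv_{j-1-i}.$$

Thus $|v_j|\le2\sum_{i<j}|v_i||v_{j-1-i}|$, which gives $|v_j|\le2^j\mathrm{Cat}_j\le8^j$.

Gauss–Laguerre quadrature with $N=\lceil d/2\rceil+1$ nodes is exact for $W$ and $yW$. Its weights and nodes are positive. By the row sums of the recurrence in (F3), the nodes are at most $4N-2\le2d+4$. Hence $I(yW)\le(2d+4)I(W)$, and iteration gives the first bound in (8).

That bound implies $I(y^lW)/l!\le2^{d+1}4^l$, so $|I(WL_i)|\le2^{d+1}5^i$. Expanding $W=\sum_{i\le d}I(WL_i)L_i$ gives $\sum_j|w_j|j!\le2^{d+1}\sum_{i\le d}10^i$. ∎

## B. From positivity to total variation

Let $\varphi$ be the characteristic function of $Z$. By Lemma 1,

$$\log\varphi(t)=a\sum_{j\ge0}m_j\frac{(it)^{j+1}}{(j+1)!},\qquad |t|<1/8.\tag{9}$$

**Proposition 1** *For each $\eta\in(0,1)$ there is $C$ such that, if $1\le d\le a/C$ and $s_d\le-\eta$, then*

$$D(a,n)\ge a\Bigl(\frac{d}{Ca}\Bigr)^{(d+1)/2}.$$

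*Proof.* Put $\theta=\sqrt{d/a}$, which we may assume smaller than any constant depending on $\eta$. Choose $W=\sum w_jy^j\in\mathcal W_d$ with $\Lambda(W)\le-\eta$. An approximating law need not have moments, so we convert $W$ into a bounded functional on $C[-\theta,\theta]$.

*The functional.* Set $N=2d+2$ and $\tau=\theta/N$. Let $\beta$ be the density of a sum of $N$ independent uniform variables on $[-\tau,\tau]$. Then $\|\beta^{(j)}\|_1\le\tau^{-j}$ for $j<N$, and

$$Q(y)=\int e^{ity}\beta(t)\,dt=\Bigl(\frac{\sin\tau y}{\tau y}\Bigr)^N\ge0.$$

Let $V=\sum_{l\le d}V_ly^l$ be the Taylor polynomial of $1/Q$ of order $d$. The Taylor coefficients of $z/\sin z$ are nonnegative and $1/\sin1<2$. Therefore

$$0\le V_l\le2^N\tau^l\le2^N\theta^l/l!\qquad(l\le d).$$

Write $WV=\sum_{j\le2d}q_jy^j$, and define

$$T(g)=\sum_jq_j\,i^{j+1}\int g(t)\beta^{(j+1)}(t)\,dt.$$

By (8) and $N^j/j!\le e^N$, its norm satisfies

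$$\|T\|\le\tau^{-1}\Bigl(\sum_j|w_j|\tau^{-j}\Bigr)\Bigl(\sum_lV_l\tau^{-l}\Bigr)\le C^d\theta^{-d-1}.\tag{10}$$

Integration by parts gives $T(e^{ity})=y\,(WVQ)(y)$. In particular $T(1)=0$ and $T(it)=(WVQ)(0)$. If $\psi$ is the characteristic function of any law (1), Fubini's theorem now yields

$$T(\log\psi)=\int WVQ\,dK\ge0.\tag{11}$$

*Its value at the posterior.* Comparing Taylor coefficients in $y$, and using (9), gives

$$T(\log\varphi)=a\sum_jm_j\,[y^j](WVQ).$$

We have $|[y^l]Q|\le\theta^l/l!$. So the coefficient of $y^l$ in $VQ-1$ is zero for $l\le d$, and at most $2^N(2\theta)^l/l!$ in modulus for $l>d$. Lemma 1 and $(j+l)!\le2^{j+l}j!\,l!$ imply

$$\bigl|a^{-1}T(\log\varphi)-\Lambda(W)\bigr|\le2^N\sum_j16^j|w_j|j!\sum_{l>d}(32\theta)^l\le(C\theta)^{d+1}.$$

For small $\theta$ it follows that

$$T(\log\varphi)\le-\eta a/2.\tag{12}$$

*Comparison.* Let $\varepsilon$ be the total variation distance between the two laws, so that $|\psi-\varphi|\le2\varepsilon$. By (9), $|\varphi|\ge e^{-16d}$ on $[-\theta,\theta]$ when $\theta\le1/16$.

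If $\varepsilon>e^{-16d}/4$, the claim holds for large $C$, because $a\theta^{d+1}\le d$. Otherwise $|\psi/\varphi-1|\le1/2$ on this interval, and the continuous logarithms differ by at most $4\varepsilon e^{16d}$. Then (10)–(12) give

$$\eta a/2\le4\varepsilon e^{16d}C^d\theta^{-d-1},$$

which is the claim. ∎

**Proposition 2** *For each $\eta\in(0,1)$ there is $C$ such that, if $2\le d\le a/C$ and $\eta\le s_{d-1}\le S_{d-1}\le1/\eta$, then*

$$D(a,n)\le a\Bigl(\frac{Cd}{a}\Bigr)^{(d+1)/2}.$$

*The procedure of Section 3.2 achieves this bound.*

*Proof.* *Construction.* Put $\Lambda'=\Lambda-\eta I/2$ and $R=4d/\eta^2$. The functional $\Lambda'$ is positive on $\mathcal W_{d-1}$. For $W_1\in\mathcal W_{d-2}$, Lemma 1 gives $I(yW_1)\le2d$; this is immediate if $d=2$. Hence

$$\Lambda'\bigl((R-y)W_1\bigr)\ge R\eta/2-2d/\eta=0.$$

By (F1) and (F2), a finitely supported $\sigma\ge0$ on $[0,R]$ represents $\Lambda'$ up to degree $d-1$.

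Let $Y$ have canonical measure $K=a(\tfrac\eta2e^{-y}dy+\sigma)$. Its first $d$ cumulants agree with those of $Z$. For $j\ge d$,

$$a^{-1}\int y^j\,dK\le j!+R^j\le C^jj!.$$

Also $m_1=\Lambda(y)\ge\eta$. Since $m_1=(1-p)/(1+1/n)$, this implies $n-a\ge\eta a$.

Let $\varphi_0$ and $\psi_0$ be the characteristic functions of $Z-a$ and $Y-a$. Apply Cauchy–Schwarz with the weight $1+y^2/a$, followed by Plancherel's theorem. The total variation distance $\varepsilon$ then satisfies

$$\varepsilon^2\le\sqrt a\int\Bigl(|\varphi_0-\psi_0|^2+a^{-1}|\varphi_0'-\psi_0'|^2\Bigr)dt.\tag{13}$$

*Small frequencies.* The cumulant bounds give a $t_0=t_0(\eta)\in(0,1)$ with the following properties on $|t|\le t_0$. Both $\log\varphi_0$ and $\log\psi_0$ have real part at most $-cat^2$, and derivative at most $Ca|t|$ in modulus. Their difference is bounded by $a(C|t|)^{d+1}$, and its derivative by $a(C|t|)^d$. With $s=t\sqrt a$, we obtain

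$$|\varphi_0-\psi_0|+\frac{|\varphi_0'-\psi_0'|}{\sqrt a}\le a\Bigl(\frac C{\sqrt a}\Bigr)^{d+1}\bigl(|s|^d+|s|^{d+2}\bigr)e^{-cs^2}.$$

This range contributes at most $a^2(Cd/a)^{d+1}$ to (13).

*Large frequencies.* The gamma component gives $|\psi_0|\le(1+t^2)^{-\eta a/4}$, and (1) gives $|\psi_0'|\le2a|\psi_0|$.

For $\varphi$, take $t\ge t_0$ and substitute $x=e^w/(1+e^w)$ in the beta integral. The density in $w$ is proportional to $e^{aw}(1+e^w)^{-n}$. Shift the contour to $w+i\vartheta$, where $\vartheta=t_0/4$. This is allowed because the integrand is analytic in the strip and decays exponentially at both ends. We have

$$|1+e^{w+i\vartheta}|^2=(1+e^w)^2\bigl[1-2x(1-x)(1-\cos\vartheta)\bigr].$$

So the modulus of the density grows by a factor of at most $e^{nx(1-x)\vartheta^2}$. The shifted value of $x$ has imaginary part at least $x(1-x)\vartheta/2$ and modulus at most $2x$. Consequently

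$$|\varphi(t)|\le\mathbb Ee^{-ctnX(1-X)},\qquad |\varphi'(t)|\le2\,\mathbb E\bigl[Ze^{-ctnX(1-X)}\bigr].$$

Now use $X(1-X)\ge\frac12\min(X,1-X)$, the bounds (7), and Cauchy–Schwarz with $\mathbb EZ^2\le2a^2$. Since $n-a\ge\eta a$, we get

$$|\varphi_0(t)|+a^{-1}|\varphi_0'(t)|\le C(1+c|t|)^{-ca}\qquad(|t|\ge t_0).$$

The hypothesis $a\ge Cd$ lets us assume that $a$ is large. This range then contributes at most $e^{-ca}$ to (13). Finally, maximizing $a^{d+1}e^{-ca}$ over $a$ shows that $e^{-ca}\le(Cd/a)^{d+1}$. ∎

## C. The degree at which positivity fails

Recall that $\lambda=p^{-1/2}$.

**Lemma 2** *Suppose that $a\to\infty$, $\lambda\to\infty$, $d\le a$ and $d/\lambda\to t\in(0,\infty)$. Then*

$$s_d\to\min_{0\le u\le2t}G_0(u),\qquad \limsup S_d\le1.$$

*The same limit holds for $\bar s_d(p)$ when $p\to0$ and $d\sqrt p\to t$.*

*Proof.* Let $F(s)=\sum_j\Lambda(L_j)s^j$. By (F3), $v(-s/(1-s))=(1-s)F(s)$, so (4) becomes

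$$F=1+ps(1-s)F^2-n^{-1}s(1-s)\bigl((1-s)F\bigr)'.$$

Put $e_j=\lambda^j\Lambda(L_j)$, with terms of negative index equal to zero. Then $e_0=1$, and for $j\ge1$,

$$\Bigl(1+\frac jn\Bigr)e_j=\frac{(e*e)_{j-1}}\lambda-(e*e)_{j-2}+\frac{2j-1}{a\lambda}e_{j-1}-\frac{j-1}{a}e_{j-2}.\tag{14}$$

For $j\le a$, the numbers $|e_j|$ are dominated by the coefficients of the solution of $g=1+(3s+2s^2)g^2$ that is analytic at zero. Thus $|e_j|\le C^j$. For fixed indices, (14) also gives

$$e_{2i}\to(-1)^i\mathrm{Cat}_i,\qquad e_{2i+1}\to0.$$

Given $W\in\mathcal W_d$, let $\xi$ have density $W(y)e^{-y}$. Orthonormality gives

$$\Lambda(W)=\sum_{j\le d}e_j\,\lambda^{-j}\,\mathbb EL_j(\xi).\tag{15}$$

For $l\le j\le d$, we have $\mathbb E\xi^l\le(C\lambda)^l$ by (8), and $j!/l!\le(C\lambda)^{j-l}$. Hence $\lambda^{-j}\mathbb E|L_j(\xi)|\le C^j/j!$, and dominated convergence applies to (15).

Take any sequence of such $W$. By (8), along a subsequence $\xi/\lambda$ converges, with all its moments, to a variable $\xi_\infty\ge0$ satisfying $\mathbb E\xi_\infty^l\le(2t)^l$ for every $l$. Thus $\xi_\infty\le2t$. For fixed $j$,

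$$\lambda^{-j}\mathbb EL_j(\xi)\to\mathbb E(-\xi_\infty)^j/j!.$$

Equations (6) and (15) now give $\Lambda(W)\to\mathbb EG_0(\xi_\infty)$. Since $G_0\le1$, this proves $\limsup S_d\le1$ and $\liminf s_d\ge\min_{[0,2t]}G_0$.

For the reverse inequality, fix $u\in(0,2t)$. Put $r=\lfloor u\lambda/4\rfloor$, $h=\lfloor\sqrt r\rfloor$ and

$$P=h^{-1/2}\sum_{r-h<i\le r}(-1)^iL_i.$$

Eventually $W=P^2\in\mathcal W_d$. By (F3), the Laguerre expansion of $(y-4r)P$ has at most $h$ coefficients of size $O(\sqrt h)$, and four more of size $O(r/\sqrt h)$. Therefore

$$\mathbb E(\xi-4r)^2=O(h^2+r^2/h)=o(r^2).$$

So $\xi_\infty=u$ and $\Lambda(W)\to G_0(u)$.

For $\bar s_d$, delete the terms containing $1/n$ or $1/a$ from (14). The rest of the argument is unchanged. ∎

## D. Small counts

**Lemma 3** *For $\alpha\in[0,1]$, equation (5) has a unique solution, whose first positive zero is simple and continuous in $\alpha$. The equation $yf=f*k$ has a unique continuous solution on $[0,n)$. Write $k(y)=ae^{-y}G(y/\lambda)$. On any fixed interval $[0,U]$, uniformly in $a$ as $\lambda\to\infty$,*

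$$\sup|G-G_{1/a}|\to0,\qquad |G(u)-1|\le Cu.$$

*Proof.* The density $f$ is smooth on $[0,n)$ and vanishes to order exactly $a-1$ at zero. Differentiating $yf=f*k$ exactly $a$ times gives an equivalent Volterra equation of the second kind. This proves existence and uniqueness of $k$. The same argument shows that convolution with $f$ is injective on continuous functions.

Multiplication by $y$ obeys the product rule for convolution, so $y^2f=f*(k*k+yk)$. Integrating (3) and cancelling $f$ gives

$$k+1*k=a+(yk+k*k)/n.$$

Convolve with $\delta_0-e^{-y}dy$, the inverse of $\delta_0+dy$, and rescale. With $\alpha=1/a$, the result is

$$G=1+\lambda^{-1}\mathcal N(G)-1*\mathcal N(G),\qquad \mathcal N(G)=\alpha uG+G*G.\tag{16}$$

This holds on $[0,a\lambda)$. Setting $\lambda^{-1}=0$ gives (5).

On $[0,U]$ use the norm $\|G\|=\sup e^{-12Uu}|G(u)|$. On the ball $\|G\|\le2$, the map $\mathcal N$ is bounded by $6U$ and has Lipschitz constant at most $5U$. Convolution with $1$ has norm at most $1/(12U)$. So the right side of (16) is a uniform contraction of this ball for

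$$(\alpha,\lambda^{-1})\in[0,1]\times[0,1/(12U)].$$

Its fixed point is uniformly continuous in these parameters. It is the only continuous solution, because the difference of two solutions satisfies a homogeneous linear Volterra equation with leading coefficient $1-\alpha u/\lambda>0$. Since $\mathcal N(G)(u)=O(u)$, both estimates follow.

The first zero of $G_0$ is $\zeta/2$. Suppose that $\alpha>0$ and $G_\alpha$ has no zero. Then (5) gives $0<G_\alpha(u)\le e^{-\alpha u^2/2}$, so $L(t)=\int_0^\infty e^{tu}G_\alpha(u)\,du$ is finite for all $t>0$. Integrating $-G_\alpha'\ge G_\alpha*G_\alpha$ against $e^{tu}$ gives $1+tL(t)\ge L(t)^2$. Thus $L(t)\le1+t$, contradicting its exponential growth.

At the first zero, $G_\alpha'=-G_\alpha*G_\alpha<0$. The zero is therefore simple, and hence continuous in $\alpha$. ∎

In particular, the $u_a$ are bounded above and away from zero, and $u_a\to\zeta/2$.

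**Proposition 3** *Fix $A>0$ and a sufficiently small $\eta>0$. For all large $\lambda$ and all $a\le A\lambda$,*

$$(1-\eta)(u_a-\eta)\lambda-Ca\le\log\frac1{D(a,n)}\le(u_a+2\eta)\lambda+Ca+\log\lambda.$$

*Proof.* Take $U=1+\sup_au_a$. By Lemma 3 and compactness of $[0,1]$, for large $\lambda$,

$$0\le G\le2\ \text{ on }[0,u_a-\eta],\qquad G\le-c\ \text{ on }[u_a+\eta,u_a+2\eta].\tag{17}$$

*A factorization.* Work on $[0,U\lambda]$, and put

$$\tilde f(y)=e^yf(y),\qquad \rho(y)=\frac{a\,(G(y/\lambda)-1)}y,\qquad E=\sum_{j\ge0}\frac{(-\rho)^{*j}}{j!}.$$

Lemma 3 shows that $\rho$ is bounded and $\|\rho\|_1\le Ca$. Thus the signed measure $E$ has total variation at most $e^{Ca}$.

The product rule gives $yE=-E*(y\rho)$. Together with $yf=f*k$, this yields $y(\tilde f*E)=a\cdot1*(\tilde f*E)$. So $\tilde f*E$ is a multiple of $y^{a-1}$. Comparing behavior at zero, we find

$$\tilde f*E=C_0\frac{y^{a-1}}{(a-1)!},\qquad C_0=\prod_{i=1}^a\Bigl(1-\frac in\Bigr)\ge2^{-a}.\tag{18}$$

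*Construction.* Let $y_0=(u_a-\eta)\lambda$. Let $Y$ have canonical density $k\mathbf 1_{[0,y_0]}$, which is nonnegative by (17).

Its Lévy measure differs from that of $\mathrm{Gamma}(a,1)$ by a finite signed measure, equal to $e^{-y}\rho(y)\,dy$ on $[0,y_0]$. Its law is therefore proportional to the gamma law convolved with the convolution exponential of this signed measure. By (18), its density on $[0,y_0]$ is a constant multiple of $f$. Hence

$$D(a,n)\le\max\{\Pr(Y>y_0),\Pr(Z>y_0)\}.$$

By (7) and $G\le2$, both $\mathbb Ee^{(1-\eta)Z}$ and $\mathbb Ee^{(1-\eta)Y}$ are at most $\eta^{-2a}$. Markov's inequality proves the left inequality of the proposition.

*Obstruction.* Let $y_1=(u_a+2\eta)\lambda$ and $\ell=\eta\lambda/(a+2)$. Let $\chi$ be the density of $(u_a+\eta)\lambda$ plus $a+2$ independent uniform variables on $[0,\ell]$. It is supported in $[(u_a+\eta)\lambda,y_1]$. Since $a\le A\lambda$,

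$$\|\chi^{(a)}\|_\infty\le(2/\ell)^{a+1}\le e^{Ca}.$$

For $y\ge0$ define

$$H(y)=(-1)^aC_0^{-1}e^y\int\chi^{(a)}(y+w)\,E(dw).$$

This function vanishes beyond $y_1$, and $\|H\|_\infty\le e^{y_1+Ca}$. By (18) and $a$ integrations by parts,

$$\mathbb EH(y+Z)=e^y\chi(y)\ge0.\tag{19}$$

Using $yf=f*k$ and (17), we obtain

$$\mathbb E[ZH(Z)]=a\int\chi(y)G(y/\lambda)\,dy\le-ca.\tag{20}$$

Now let $Y$ be any variable of the form (1) at distance $\varepsilon\le1/4$ from $Z$. Markov's inequality for $Z$ gives $\Pr(Y\le4a)\ge1/2$. Applying (2) to the indicator of $[0,y_1+4a]$ then gives

$$K([0,y_1])\le2(y_1+4a).$$

Apply (2) to $H$, and compare its two sides with (19) and (20):

$$-2\varepsilon\|H\|_\infty K([0,y_1])\le\mathbb E[YH(Y)]\le-ca+2\varepsilon y_1\|H\|_\infty.$$

It follows that $\varepsilon\ge\lambda^{-1}e^{-y_1-Ca}$. For large $\lambda$ this also holds when $\varepsilon>1/4$, which proves the right inequality. ∎

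## E. Proofs of the theorems

**Proof of Theorem 1.** By (F1) and Sylvester's criterion, $\bar s_d(p)>0$ if and only if $\Delta_0,\ldots,\Delta_d$ are all positive. Also, $\Delta_d<0$ implies $\bar s_d<0$.

Solving (4) without its last term gives

$$\sum_j\bar m_j(p)\frac{z^j}{j!}=\frac{z-1+\sqrt{(1-z)^2+4pz}}{2pz}.$$

The branch points are $1-2p\pm2i\sqrt{p(1-p)}$. The radius of convergence is therefore one, but $z=1$ is not singular. By Pringsheim's theorem, a series with nonnegative coefficients is singular at its positive radius of convergence. Hence

$$\bar m_j(p)<0\quad\text{for some }j.\tag{21}$$

This inequality persists near $p$, so $d(p)$ is finite and locally bounded. Since $d(p)=2$ for $p\ge1/3$, it is bounded on $[p_0,1)$. Each $\Delta_d$ is a nonzero polynomial, because $\bar m_j(0)=j!$ gives $\Delta_d(0)>0$. So only finitely many points of $[p_0,1)$ are nonregular.

Let $a/n$ tend to a regular $p$, and put $d=d(p)\ge2$. Then $\bar s_{d-1}(p)>0>\bar s_d(p)$. By (4), $m_j\to\bar m_j(p)$ for each $j$. Propositions 1 and 2 therefore apply for all large $n$, with a fixed $\eta$. They give $D\asymp a^{1-(d+1)/2}$.

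Finally, $G_0$ is positive on $[0,\zeta/2)$ and negative just beyond. Lemma 2 for $\bar s_d$ thus gives $d(p)\sqrt p\to\zeta/4$. ∎

**Proof of Theorem 2.** Note that $a^3/n=(a/\lambda)^2$.

(i) Here $\lambda\to\infty$ and $a=o(\lambda)$. Apply Proposition 3 and let $\eta\to0$.

(ii) Here $\lambda\to\infty$ and $a/\lambda\to\infty$. Take $d=\lfloor t\lambda\rfloor$. By Lemma 2, Proposition 2 applies for each fixed $0<t<\zeta/4$, and Proposition 1 applies for each fixed $t>\zeta/4$. In either case, minus the logarithm of the bound is

$$\frac{d-1}2\log\frac ad+O(d)\sim\frac t4\,\lambda\log\frac{a^3}n.$$

Let $t\to\zeta/4$ from both sides.

(iii) It suffices to show that every admissible sequence with $n\to\infty$ has a subsequence on which the ratio of the two sides stays between positive constants. By (i) and (ii), two cases remain.

Suppose first that $a/n\to p\in(0,1-\delta]$. Proposition 2 with $d=2$ gives $D=O(n^{-1/2})$. Proposition 1 and (21) give $D\ge n^{-C}$. Both sides of (iii) therefore have order $\log n$.

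Suppose next that $a/\lambda$ has a finite positive limit. Then $\lambda\to\infty$, and Proposition 3 gives $\log(1/D)\le C\lambda$. Take $d=\lfloor t\lambda\rfloor$. For every sufficiently small fixed $t$, Lemma 2 allows $\eta=1/2$ in Proposition 2. Choose $t$ so small that $Cd/a\le1/2$ there. Then $D\le a2^{-d/2}\le e^{-c\lambda}$, and both sides have order $\lambda$. ∎

**Proof of Theorem 3.** Projecting onto one observed location gives the first inequality below. For the second, keep the unobserved part of the posterior and approximate the observed weights independently:

$$\max_{i:\,a_i\ge1}D(a_i,n)\le\mathcal D_M\le\sum_{i:\,a_i\ge1}D(a_i,n).\tag{22}$$

Almost surely $\sum_i\pi_i<\infty$. Every $\pi_i$ is also regular almost surely, since the nonregular set is countable and the prior Lévy measure has a density in $\pi$.

Conditionally on $B$, the strong law gives $a_i/n\to\pi_i$ for each $i$, and $\sum_ia_i/n\to\sum_i\pi_i$. Scheffé's lemma then gives $\sup_i|a_i/n-\pi_i|\to0$. The number of observed features is at most $\sum_ia_i=O(n)$.

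Let $0<p_0<1/4$. The right side of Theorem 2(iii) is at least $n^{1/4}\log2$ for $a\le\sqrt n$. It is at least $(8p_0)^{-1/2}\log n$ for $\sqrt n<a\le2p_0n$. Using that theorem with $\delta=1/2$, choose $p_0$ so small that, for all large $n$,

$$D(a,n)\le n^{-d_*-1}\qquad(1\le a\le2p_0n).$$

Choose it also below some weight that attains $d_*$.

The features with $\pi_i<p_0$ then contribute $O(n^{-d_*})$ to the sum in (22). Only finitely many other features exist, and Theorem 1 applies to each of them. Both outer terms of (22) thus have order $n^{-(d_*-1)/2}$, and $n\sim M$. ∎
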